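# Quadratically Constrained MPECs: The Complexity of Constraint Qualifications and a Complexity Barrier for Fritz John-Type Exact Penalty Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Väth used enhanced Fritz John conditions to obtain constraint qualifications (CQs) for mathematical programs with equilibrium constraints (MPECs). These CQs imply calmness, which is equivalent to exactness of the usual penalty function for all locally Lipschitz objectives. We determine how far this approach can be taken for rational constraints of degree at most two. A condition is said to be of Fritz John type if its failure is certified by efficiently checkable data of polynomial size, together with a sequence satisfying linear sign conditions. We prove that calmness implies some CQ of this type if and only if NP = coNP. In fact, every CQ implied by calmness is $\Pi_2^p$-hard. Moreover, MPEC generalized pseudonormality, MPEC generalized quasinormality, calmness and the MPEC Abadie condition are complete for coNP, $\forall\mathbb R$, $\forall\mathbb R^{\rm NP}$ and $\forall\exists\mathbb R$, respectively. Finally, a calm MPEC may need a doubly exponential penalty parameter for a 1-Lipschitz objective. This cannot happen under quasinormality or for a calm standard nonlinear program.

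**Key Words:** Equilibrium constraints, Fritz John conditions, Calmness, Exact penalization, Polynomial hierarchy, Existential theory of the reals.

## 1 Introduction

The subject of this paper is the mathematical program with equilibrium constraints

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le G_i(x)\perp H_i(x)\ge 0\quad(i=1,\dots,q),\tag{1}$$

where $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^q$. Throughout, the constraint functions are polynomials of degree at most two with rational coefficients.

Building on Bertsekas and Ozdaglar [5], Kanzow and Väth [10] derived enhanced Fritz John conditions for (1) and formulated the corresponding notions of generalized pseudonormality and quasinormality. They showed that pseudonormality gives calmness, that is, a local error bound, and hence an exact penalty function. The hypothesis was later weakened to quasinormality [18] and to directional quasinormality [1, 3]. All these conditions have the same form: they exclude an abnormal multiplier accompanied by a sequence along which the constraints have certain signs.

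It is natural to ask whether further refinements of this form can cover all calm problems. For smooth inequality systems, sequential characterizations of calmness are known, see Klatte and Kummer [11]. For MPECs, we obtain the following answers.

- Calmness implies a CQ of Fritz John type, in the sense of Definition 3.1, if and only if NP = coNP (Theorem 4.3). The obstruction persists if the CQ only has to yield weak stationarity. It disappears when $q$ is fixed.
- We determine the complexity of every CQ in the concluding diagram of [10], both with and without complementarity constraints (Theorem 5.4).
- Independently of any complexity assumption, the penalty parameter for 1-Lipschitz objectives is at most singly exponential under quasinormality, but can be doubly exponential under calmness (Proposition 4.6 and Example 4.7).

Calmness is widely regarded as difficult to verify, see [3], but we know of no earlier determination of its complexity. The closest results are NP- and coNP-hardness theorems for local optimality [13], for the P-matrix property [7], which is a regularity condition for linear complementarity problems, and for Hoffman constants [14]. We borrow the elimination of infinitesimals from [6]. The use of an NP oracle to handle a real point in an exponentially large hyperplane arrangement goes back to [9].

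Section 2 collects definitions and quoted results. Section 3 introduces conditions of Fritz John type and proves the upper bounds. The lower bounds for exact penalization are given in Section 4, and the remaining CQs are classified in Section 5. Section 6 contains some final remarks.

*Notation:* Norms and distances without an index refer to the $l_1$-norm. The *size* of a rational object is its binary encoding length, with exponents written in unary. An object is *short* if its size is bounded by a fixed polynomial in the input size. A vector $\lambda'$ *conforms* to $\lambda$ if $\lambda_i'\lambda_i>0$ whenever $\lambda'_i\neq0$. Standard size bounds from linear programming [16] are used without comment.

## 2 Background Material

We study a rational feasible point, which we move to the origin. Inactive inequalities can be deleted, and a complementarity pair with one positive member can be replaced by an equation. None of the local properties below is affected. We therefore assume that

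$$F:=\big(g,h,(G_i,H_i)_{i=1}^q\big):\mathbb R^n\to\mathbb R^N$$

satisfies $F(0)=0$, and we call $F$ a *system*. Its Jacobian at $0$ is denoted by $A$. The feasible set is $X=F^{-1}(\Lambda)$, where

$$\Lambda=\mathbb R_-^m\times\{0\}^p\times C^q,\qquad C=\{(a,b)\mid 0\le a\perp b\ge0\}.$$

The penalty function is $P_\alpha=f+\alpha v$ with

$$v(x)=\rho(F(x))=\sum_i\max\{0,g_i(x)\}+\sum_i|h_i(x)|+\sum_i|\min\{G_i(x),H_i(x)\}|.$$

This formula also defines $\rho:\mathbb R^N\to\mathbb R$, which is 1-Lipschitz. The other penalty term used in [10] lies between $v$ and $2v$.

The Fréchet normal cone $N^F_\Lambda(y)$ at $y\in\Lambda$ depends only on the signs of $y$. It is a product of factors $\{0\},\mathbb R_+,\mathbb R_-,\mathbb R$, with the factor $\{0\}$ wherever $y_i\ne0$. The union of these cones is

$$N_\Lambda(0)=\mathbb R^m_+\times\mathbb R^p\times\{(a,b)\mid a,b\le0\ \text{ or }\ ab=0\}^q.$$

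Each of these sets is closed under passing to conforming vectors. An *abnormal multiplier* is a nonzero $\lambda\in N_\Lambda(0)$ with $A^T\lambda=0$.

**Definition 2.1.** *A system satisfies*

*(a) generalized MFCQ if it has no abnormal multiplier;*

*(b) pseudonormality if there are no abnormal multiplier $\lambda$ and sequence $x^k\to0$ with $\lambda^TF(x^k)>0$ for all $k$;*

*(c) quasinormality if there are no abnormal multiplier $\lambda$ and sequence $x^k\to0$ with $\lambda_iF_i(x^k)>0$ for all $k$ and all $i$ with $\lambda_i\ne0$;*

*(d) directional quasinormality if there are no $\lambda$ and $x^k$ as in (c) for which, in addition, some $y^k\in\Lambda$ satisfy $\lambda\in N^F_\Lambda(y^k)$ and $\|y^k-Ax^k\|=o(\|x^k\|)$;*

*(e) calmness if, for some $c>0$, we have $\operatorname{dist}_X(x)\le c\,v(x)$ for all $x$ near $0$;*

*(f) MPEC-ACQ if the tangent cone $T_X(0)$ equals $\{d\mid Ad\in\Lambda\}$.*

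Conditions (a)–(c) are the "MPEC generalized" conditions of [10]. Condition (d) is [3, Definition 3.4], simplified by means of the above description of $N^F_\Lambda$. The stronger MPEC-MFCQ is the ordinary MFCQ for the constraints $g\le0$, $h=G=H=0$. By [1, 3, 10],

$$\text{MPEC-MFCQ}\Rightarrow(a)\Rightarrow(b)\Rightarrow(c)\Rightarrow(d)\Rightarrow(e)\Rightarrow(f).\tag{2}$$

Let $c^*$ be the infimum of the constants in (e). If $f$ is $L$-Lipschitz near a local minimizer $0$ of (1), then $0$ is a local minimizer of $P_\alpha$ for all $\alpha>c^*L$, see the proof of [10, Theorem 4.5]. The objective $f=-\operatorname{dist}_X$ gives the converse. Thus calmness is equivalent to exactness for all locally Lipschitz objectives, and $c^*$ is the penalty threshold for the 1-Lipschitz ones.

The origin is *weakly stationary* if $\nabla f(0)+A^T\lambda=0$ for some $\lambda\in\mathbb R_+^m\times\mathbb R^{p+2q}$. Every M-stationary point has this property.

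**Definition 2.2.** *(a) A property of systems is a CQ if, whenever it holds, the origin is weakly stationary for every linear objective that it minimizes globally over $X$.*

*(b) A one-parameter system is a system in which every quadratic monomial contains $x_1$.*

By Farkas' lemma, MPEC-ACQ is a CQ, and hence so is every condition in (2). A one-parameter system becomes affine once $x_1$ is fixed.

The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time to deciding sentences over the reals with the indicated quantifier blocks. A language $L$ belongs to $\exists\mathbb R^{\rm NP}$ if there are $L_1\in\exists\mathbb R$, $L_2\in{\rm coNP}$ and a polynomial $\pi$ such that

$$\omega\in L\iff\exists s\in\{0,1\}^{\pi(|\omega|)}:\ (\omega,s)\in L_1\cap L_2.\tag{3}$$

The class of complements is $\forall\mathbb R^{\rm NP}$. It contains $\forall\mathbb R$ and the class $\Pi_2^p$ from the second level of the polynomial hierarchy. We use the following known facts.

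**(F1)** The class $\exists\mathbb R$ is closed under existential quantification over short binary strings [8].

**(F2)** Consider a prenex formula over the reals of size $\ell$, with one free variable and at most two quantifier blocks. Its truth value is constant on $(0,2^{-2^k}]$, where $k$ is a fixed polynomial in $\ell$. This follows from quantifier elimination [2, Theorem 14.16] and Cauchy's root bound.

**(F3)** Deciding $\forall S\,\exists Z:\Phi(S,Z)$ for a Boolean 3-CNF formula $\Phi$ is $\Pi_2^p$-complete [17].

**(F4)** Given signs $\chi_{ijl}\in\{\pm1\}$ for $1\le i<j<l\le k$, it is $\exists\mathbb R$-complete to decide whether some $\xi_1,\dots,\xi_k\in\mathbb R^2$ satisfy $\chi_{ijl}\det(\xi_j-\xi_i,\xi_l-\xi_i)>0$ for all triples. This is the theorem of Mnëv and Shor, see [12].

**(F5)** Deciding $\forall U\in[0,1]^r\,\exists W\in[0,1]^{r'}:R(U,W)=0$ for an integer polynomial $R$ is $\forall\exists\mathbb R$-complete [15].

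## 3 Conditions of Fritz John Type

We first make precise what conditions (a)–(d) have in common.

**Definition 3.1.** *A test for $F$ is a finite list of linear equations and weak or strict linear inequalities in $x$, $F(x)$ and auxiliary variables, with coefficients in $\mathbb Q[\varepsilon]$. It is realizable if, for every sufficiently small $\varepsilon>0$, it has solutions with $\|x\|$ arbitrarily small.*

*A property is of Fritz John type if there is a polynomial-time algorithm as follows. Given $F$ and a short string, it either rejects or outputs a test. The property fails for $F$ exactly when some string produces a realizable test.*

The string may contain polynomially many multipliers or other data, and the algorithm may use all coefficients of $F$.

**Lemma 3.2.** *Conditions (a)–(d) of Definition 2.1 are of Fritz John type.*

*Proof.* Let $\lambda$ violate one of these conditions. The vectors in $\ker A^T$ that conform to $\lambda$ form a pointed polyhedral cone. Its extreme rays are spanned by short abnormal multipliers. In (a), (c) and (d), any of them can replace $\lambda$. In (b), one of them can replace $\lambda$ along a subsequence. Hence we may let the string contain $\lambda$, and the algorithm checks that it is abnormal.

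For (a), the test is empty. For (b) and (c), it consists of the stated strict inequalities. For (d), pass to a subsequence on which the signs of $y^k$ are constant and $\|x^k\|_\infty=\varsigma x_j^k$ for fixed $j$ and $\varsigma\in\{\pm1\}$. Add these data to the string. The algorithm checks that the signs imply $y\in\Lambda$ and $\lambda\in N_\Lambda^F(y)$. The test prescribes these signs for an auxiliary vector $y$ and requires

$$\lambda_iF_i(x)>0\quad(\lambda_i\ne0),\qquad\|y-Ax\|_\infty\le\varepsilon\varsigma x_j.$$

The given sequences make this test realizable. Conversely, solutions with $\varepsilon\to0$ and $x\to0$ violate (d). □

**Lemma 3.3.** *Realizability of a test belongs to $\exists\mathbb R$. It can be decided in polynomial time if $F$ is a one-parameter system or if the test does not involve $x$. Consequently, every property of Fritz John type belongs to $\forall\mathbb R$, and to coNP on one-parameter systems.*

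*Proof.* Apply (F2) to the formula "for all $\delta>0$ there is a solution with $\|x\|_\infty\le\delta$". We may then replace $\varepsilon$ by a number $2^{-2^k}$, which is defined by $k$ successive squarings. A second application of (F2) removes $\delta$ in the same way. The result is a short existential sentence.

Now let $F$ be a one-parameter system. Fix $x_1=t$ and add the bounds $\|x\|_\infty\le\delta$. After clearing denominators, we have a linear system with coefficients in $\mathbb Z[\varepsilon,\delta,t]$. The test is realizable exactly when, for all small $\varepsilon$ and then all small $\delta$, this system is solvable for some arbitrarily small $|t|$, possibly $t=0$.

By Motzkin's theorem and Cramer's rule, solvability depends only on the signs of the minors of the augmented matrix. These minors have degree at most $D$, and their coefficient vectors have norm at most $2^B$, with polynomial bounds $B$ and $D$. Choose $\varepsilon$, then $\delta$, then $|t|$ sufficiently small. Each minor then has the sign of its lowest nonvanishing term, where exponents are compared first in $t$, then in $\delta$, then in $\varepsilon$. The same is true at

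$$\varepsilon=2^{-B-1},\qquad\delta=\varepsilon^{D+1},\qquad t\in\{0,\pm\delta^{D+1}\}.$$

So it suffices to solve three short linear feasibility problems. A test without $x$ is a special case, since $F$ is then irrelevant. The last assertion follows by guessing the string and using (F1). □

To compare calmness with these conditions, put

$$\rho_\varepsilon(y)=\min_d\{\rho(y+Ad)+\varepsilon\|d\|\},\qquad \Omega_\varepsilon=\{y\mid2\rho_\varepsilon(y)>\rho(y)\}.$$

The sets $\Omega_\varepsilon$ shrink as $\varepsilon$ decreases. The next lemma is a Lyusternik-type iteration in the spirit of [11].

**Lemma 3.4.** *A system is calm if and only if there is an $\varepsilon>0$ such that $F(x)\notin\Omega_\varepsilon$ for all $x$ near $0$. Every such $\varepsilon$ satisfies $c^*\le1/\varepsilon$.*

*Proof.* For each $\eta>0$, there is a ball around $0$ on which

$$\|F(x')-F(x)-A(x'-x)\|\le\eta\|x'-x\|.\tag{4}$$

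Suppose that the system is calm with constant $c$. For $x$ near $0$, let $x+d$ be a nearest feasible point. Taking $\eta=1/(4c)$ gives

$$\|d\|\le c\,v(x),\qquad\rho(F(x)+Ad)\le v(x)/4.\tag{5}$$

Hence $\varepsilon=1/(4c)$ has the required property.

Conversely, take a ball on which $F$ avoids $\Omega_\varepsilon$ and (4) holds with $\eta=\varepsilon$. Suppose that $\|x\|+v(x)/\varepsilon$ is smaller than its radius. A minimizer $d$ in the definition of $\rho_\varepsilon(F(x))$ satisfies

$$\|d\|\le\frac{v(x)}{2\varepsilon},\qquad v(x+d)\le\rho(F(x)+Ad)+\varepsilon\|d\|\le\frac{v(x)}2.$$

The step can therefore be repeated at $x+d$. The iterates converge to a feasible point within distance $v(x)/\varepsilon$ of $x$. □

**Theorem 3.5.** *(a) For each fixed $q$, calmness is of Fritz John type.*

*(b) For arbitrary $q$, there is a coNP property of pairs $(F,E)$, called admissibility of $E$, such that calmness fails exactly when the test*

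$$F(x)=E(\varepsilon)\tau,\qquad\tau>0\tag{6}$$

*is realizable for some short admissible matrix $E$ with entries in $\mathbb Q[\varepsilon]$.*

*In particular, calmness belongs to $\forall\mathbb R^{\rm NP}$, and to $\Pi_2^p$ on one-parameter systems.*

*Proof.* In both parts, we construct a finite family of sets $K(\varepsilon)$ whose union is $\Omega_\varepsilon$ for all small $\varepsilon$. By Lemma 3.4, calmness then fails exactly when, for each small $\varepsilon$, some member satisfies $0\in\operatorname{cl}F^{-1}(K(\varepsilon))$. For a given member, this is a semialgebraic condition on $\varepsilon$. Thus a single member can be used for all small $\varepsilon$.

Observe that

$$|\min\{a,b\}|=\min\big\{\max\{a,-a,-b\},\ \max\{b,-b,-a\}\big\}.$$

Choosing one of the two maxima for each pair gives $\rho=\min_I\rho^I$, where $I$ ranges over $\{1,2\}^q$. Each $\rho^I$ is the support function of a product $D^I\ni0$ of intervals and triangles. Linear programming duality yields

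$$\rho_\varepsilon(y)=\min_I\max_{\lambda\in D^I_\varepsilon}\lambda^Ty,\qquad D^I_\varepsilon=\{\lambda\in D^I\mid\|A^T\lambda\|_\infty\le\varepsilon\}.$$

The basic solutions of the inequalities defining $D^I_\varepsilon$ are short affine functions of $\varepsilon$. Moreover, $y\in\Omega_\varepsilon$ if and only if there are an index $J$ and vertices $\lambda^I$ of $D^I_\varepsilon$ such that

$$2(\lambda^I)^Ty>\rho^J(y)\quad\text{for all }I.\tag{7}$$

(a) The string lists $J$ and the $2^q$ basic solutions. The algorithm checks their feasibility for small $\varepsilon$ and outputs (7) with $y=F(x)$. This becomes linear after introducing one auxiliary variable for each summand of $\rho^J$.

(b) Let $\mathcal H$ consist of the coordinate functions on $\mathbb R^N$ and all forms $y\mapsto(2\lambda(\varepsilon)-\lambda')^Ty$, where $\lambda(\varepsilon)$ is one of the basic solutions and $\lambda'$ is a vertex of some $D^J$. Fix $\varepsilon$. By (7), the signs of these forms determine membership in $\Omega_\varepsilon$.

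Let $y\in\Omega_\varepsilon$, so that $y\neq0$. Consider the points at which each form in $\mathcal H$ either vanishes or has the same sign as at $y$. They form a pointed polyhedral cone. By Carathéodory's theorem, $y$ is a strictly positive combination of at most $N$ of its extreme rays. No form takes opposite signs on these rays. Hence every strictly positive combination of them has the same signs as $y$ and belongs to $\Omega_\varepsilon$.

Each extreme ray is determined by $N-1$ independent forms. By Cramer's rule, it is spanned by the value at $\varepsilon$ of a short polynomial vector. The size bound is independent of $\varepsilon$ and $y$. Thus $\Omega_\varepsilon$ is the union of those cones $\{E(\varepsilon)\tau\mid\tau>0\}$, with $E$ short, that it contains.

Call $E$ *admissible* if its cone is contained in $\Omega_\varepsilon$ for all small $\varepsilon$. Containment fails exactly when some $\tau>0$ and $d$ satisfy

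$$2\rho(E(\varepsilon)\tau+Ad)+2\varepsilon\|d\|\le\rho(E(\varepsilon)\tau).$$

Guess the signs of $d$ and a linear piece for each summand in the two occurrences of $\rho$. What remains is a test without $x$. It is solvable either for all small $\varepsilon$ or for none, and Lemma 3.3 decides which in polynomial time. Hence admissibility belongs to coNP. Since there are only finitely many short matrices, the admissible ones cover $\Omega_\varepsilon$ for all small $\varepsilon$.

The final assertion follows from (b), (3) and Lemma 3.3. □

## 4 Lower Bounds for Exact Penalization

Our hardness results for calmness use a single construction. Let $\Phi(S,Z)$ be a 3-CNF formula in the variables $S_1,\dots,S_r$ and $Z_1,\dots,Z_{r'}$, with $r\ge1$. Let $\varphi_1,\dots,\varphi_r$ be rational polynomials of degree at most two in a vector $u$, all vanishing at $0$. The system $\Gamma(\Phi,\varphi)$ has the variables $x=(u,a,\sigma,z)$ and the constraints

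$$\begin{aligned}
&0\le a_i\perp a_i-\varphi_i(u)\ge0&&(i=1,\dots,r),\\
&\sigma_1=2a_1-\varphi_1(u),\\
&0\le\sigma_{i-1}-\sigma_i\perp2a_i-\varphi_i(u)-\sigma_i\ge0&&(i=2,\dots,r),\\
&0\le z_j\perp\sigma_r-z_j\ge0&&(j=1,\dots,r'),
\end{aligned}\tag{8}$$

together with

$$\sigma_r-\sum_{l\in\mathcal C}[l]\le0\qquad\text{for each clause }\mathcal C\text{ of }\Phi.\tag{9}$$

Here the literals have the values

$$[S_i]=a_i,\quad[\neg S_i]=a_i-\varphi_i(u),\quad[Z_j]=z_j,\quad[\neg Z_j]=\sigma_r-z_j.$$

If all $\varphi_i(u)$ are nonzero, let $S(u)$ be their sign vector, with $+1$ read as true. We call $u$ *blocked* if all $\varphi_i(u)$ are nonzero and $\Phi(S(u),\cdot)$ is unsatisfiable.

**Lemma 4.1.** *(a) A vector $u$ extends to a feasible point if and only if it is not blocked. Every $u$ extends to a point with $v\le m\min_i|\varphi_i(u)|$, where $m$ is the number of clauses.*

*(b) If $u$ is not blocked, then for every $x=(u,a,\sigma,z)$ there is a feasible point $\bar x$ with the same $u$ and $\|x-\bar x\|_\infty\le21\,v(x)$.*

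*Proof.* The solutions of (8) are the points $x(u,Z)$, $Z\in\{0,1\}^{r'}$, with components

$$\bar a_i=\max\{0,\varphi_i(u)\},\qquad\bar\sigma_i=\min_{j\le i}|\varphi_j(u)|,\qquad\bar z=\bar\sigma_rZ.$$

All literal values are nonnegative there, so (9) holds if $\bar\sigma_r=0$. If $\bar\sigma_r>0$, the literals that are true under $(S(u),Z)$ have value at least $\bar\sigma_r$, and the false ones have value zero. Hence (9) holds for true clauses and is violated by exactly $\bar\sigma_r$ for false clauses. This proves (a).

For (b), write $v=v(x)$. The residuals of the first and third lines of (8) are $|a_i-\bar a_i|$ and $|\sigma_i-\min\{\sigma_{i-1},2a_i-\varphi_i(u)\}|$. Adding the errors along the recursion gives

$$|a_i-\bar a_i|\le v,\qquad|\sigma_i-\bar\sigma_i|\le2v.$$

The residual of the last line is $|z_j-\sigma_rZ_j|$ for some $Z_j\in\{0,1\}$. With this choice of $Z$, we get $\|x-x(u,Z)\|_\infty\le3v$.

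If $x(u,Z)$ is feasible, we are done. Otherwise, the left-hand side of some inequality (9) equals $\bar\sigma_r$ at $x(u,Z)$, while it is at most $v$ at $x$. Each literal value differs by at most $5v$ between the two points, so

$$\bar\sigma_r\le v+2v+3\cdot5v=18v.$$

Since $u$ is not blocked, some $x(u,Z')$ is feasible. Its $l_\infty$-distance from $x(u,Z)$ is at most $\bar\sigma_r$. □

**Theorem 4.2.** *Every CQ that holds for all calm one-parameter systems is $\Pi_2^p$-hard to decide on one-parameter systems. In particular, calmness is $\Pi_2^p$-complete on these systems.*

*Proof.* Take $\Phi$ as in (F3). Let $u=(t,b)\in\mathbb R^{1+r}$ and $\varphi_i(u)=tb_i$. Add the constraints

$$-t\le b_i\le t\qquad(i=1,\dots,r)\tag{10}$$

to $\Gamma(\Phi,\varphi)$. This is a one-parameter system with $x_1=t$.

Suppose that $\forall S\,\exists Z:\Phi(S,Z)$ is true. Then no $u$ is blocked. Given $x$ near $0$, replace $t$ by $\max\{t,\|b\|_\infty\}$. This moves $x$ by at most $v(x)$, enforces (10), and leaves a residual of order $O(v(x))$. Lemma 4.1(b) now provides a feasible point at distance $O(v(x))$. The system is calm, so the CQ holds.

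Suppose instead that $\Phi(S,\cdot)$ is unsatisfiable for some $S\in\{\pm1\}^r$. At every feasible point, some index satisfies $S_ib_i\le0$, because otherwise $t>0$ and $u$ is blocked. Together with (10), this shows that

$$f(x)=(r-1)t-S^Tb$$

is nonnegative on $X$. Hence $0$ is a global minimizer.

Let $d$ have the $u$-component $(1,S)$ and all other components zero. Since $\varphi'(0)=0$, the components of $Ad$ belonging to (8) and (9) vanish. Those belonging to (10) are nonpositive. A weak stationarity multiplier would therefore give

$$0=\nabla f(0)^Td+\lambda^TAd\le-1.$$

So every CQ fails, which proves hardness. The upper bound for calmness is Theorem 3.5. □

We can now answer the question from the introduction.

**Theorem 4.3.** *For rational systems of degree at most two, the following statements are equivalent.*

*(i) Calmness is of Fritz John type.*

*(ii) Some CQ of Fritz John type holds for every calm system.*

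*(iii) NP = coNP.*

*Proof.* Since calmness is a CQ, (i) implies (ii). On one-parameter systems, a CQ as in (ii) belongs to coNP by Lemma 3.3 and is $\Pi_2^p$-hard by Theorem 4.2. Then ${\rm NP}\subseteq\Pi_2^p\subseteq{\rm coNP}$, which gives (iii).

If (iii) holds, admissibility in Theorem 3.5(b) has short certificates. Let the string consist of $E$ and such a certificate, and output (6). This proves (i). □

For general quadratic data, the upper bound of Theorem 3.5 is also attained.

**Theorem 4.4.** *For rational systems of degree at most two, calmness is $\forall\mathbb R^{\rm NP}$-complete. The same holds for exactness of $P_\alpha$ for all locally Lipschitz objectives.*

*Proof.* Only hardness remains to be shown. Let $L$ be as in (3), fix an input $\omega$, and put $k=\pi(|\omega|)$. By (F4), we can compute from $(\omega,s)$ in polynomial time a sign vector $\chi(\omega,s)$ that is realized by points in the plane exactly when $(\omega,s)\in L_1$. The number of points is at most some $k_0$ that is polynomial in $|\omega|$ and independent of $s$.

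Let $u=(\xi_1,\dots,\xi_{k_0},t,b)$ with $\xi_i\in\mathbb R^2$ and $b\in\mathbb R^k$. Let $\varphi$ consist of the quadratic forms

$$\det(\xi_j-\xi_i,\xi_l-\xi_i)\quad(i<j<l),\qquad tb_1,\dots,tb_k.$$

A vector $S$ of nonzero signs for these forms encodes a sign vector $\chi$ on triples and a binary string $s$. Call $S$ *accepting* if $\chi$ extends $\chi(\omega,s)$ and $(\omega,s)\in L_2$. This is a coNP property. The Cook–Levin construction thus gives, in polynomial time, a 3-CNF formula $\Phi$ such that $\Phi(S,\cdot)$ is unsatisfiable exactly when $S$ is accepting.

If some $u$ is blocked, its string $s$ shows that $\omega\in L$. Conversely, let $s$ witness $\omega\in L$. Realize $\chi(\omega,s)$, add further points in general position, and encode $s$ with $t=1$ and $b\in\{\pm1\}^k$. The resulting $u$ is blocked.

If $\omega\notin L$, the system $\Gamma(\Phi,\varphi)$ is therefore calm by Lemma 4.1(b). If $\omega\in L$, the blocked vectors form a nonempty open cone. For $u$ in this cone, the direction $d=(u,0,0,0)$ is not tangent to $X$ by Lemma 4.1(a), although $Ad=0$. So MPEC-ACQ fails, and with it calmness. □

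Very little nonlinearity is needed for $\Pi_2^p$-hardness, and none is needed if one asks for the best constant. Note that affine systems are always pseudonormal.

**Corollary 4.5.** *(a) Calmness is $\Pi_2^p$-complete even if $x_1^2$ is the only nonlinear monomial.*

*(b) For affine systems, it is $\Pi_2^p$-hard to approximate $c^*$ within any fixed polynomial factor in the input size.*

*Proof.* Take $\Phi$ as in (F3). If the sentence is true, Lemma 4.1(b) gives $c^*\le21n$ for every choice of $\varphi$. Otherwise, choose $S\in\{\pm1\}^r$ such that $\Phi(S,\cdot)$ is unsatisfiable.

For (a), add an unused universal variable and take $\varphi(t,b)=(b,t^2)$. For small $\tau>0$, Lemma 4.1(a) extends $u=\tau(1,S)$ to a point with $v\le m\tau^2$. Its distance from $X$ is at least $\tau$, so calmness fails. Membership follows from Theorem 3.5.

For (b), take $\varphi(u)=2^{-k}u$, where $k$ is the size of $\Phi$. The same argument at $u=\tau S$ gives $c^*\ge2^k/m$. □

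We close this section with an unconditional difference between calmness and the CQs of [10].

**Proposition 4.6.** *Suppose that the system is quasinormal, or that it is calm and $q=0$. Then $c^*\le2^{\pi(\ell)}$, where $\ell$ is the size of $A$ and $\pi$ is a fixed polynomial.*

*Proof.* First let $q=0$, so that $\rho=\operatorname{dist}_\Lambda$. For $x$ near $0$, (5) gives a vector $e$ with $\|e\|\le v(x)/4$ for which $F(x)-e+Ad\in\Lambda$ is solvable. By Hoffman's bound, there is a solution with

$$\|d\|\le\kappa\,\rho(F(x)-e)\le2\kappa\,v(x),$$

where $\kappa\geq1$ is at most exponential in a polynomial of $\ell$. This solution satisfies $\rho(F(x)+Ad)\le v(x)/4$. Lemma 3.4 with $\varepsilon=1/(8\kappa)$ gives $c^*\le8\kappa$.

Now assume quasinormality. For each nonzero sign vector, minimize $\|A^T\lambda\|_\infty$ over the conforming $\lambda$ with $\|\lambda\|=1$. Let $\theta$ be the smallest among $1$ and the positive optimal values. These problems are short linear programs, so $1/\theta$ satisfies a bound of the required form.

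Choose a ball around $0$ on which $\|F'-A\|_2\le\theta/2$ and on which $F$ takes only sign patterns that occur arbitrarily close to $0$. Let $x'$ be an infeasible point of this ball, let $y$ be a Euclidean projection of $F(x')$ onto $\Lambda$, and put $\lambda=F(x')-y$. Then $\lambda\in N_\Lambda(0)$ and $\lambda_i\in\{0,F_i(x')\}$ for all $i$. By quasinormality, no nonzero vector conforming to $\lambda$ lies in $\ker A^T$. Therefore

$$\|F'(x')^T\lambda\|_2\ge\tfrac\theta2\|\lambda\|_2.\tag{11}$$

Let $v_2(x)$ be the Euclidean distance from $F(x)$ to $\Lambda$, so that $v_2\le\sqrt2\,v$. For $x$ near $0$, let $x'$ minimize $v_2(\cdot)+\frac\theta4\|\cdot-x\|_2$. Then $\|x'-x\|_2\le4v_2(x)/\theta$, and $x'$ lies in the ball. If $x'$ were infeasible, the function $\|F(\cdot)-y\|_2$ would majorize $v_2$ and agree with it at $x'$. By (11), its gradient there would have norm at least $\theta/2$, contradicting minimality. Hence $x'\in X$ and $c^*\le4\sqrt{2n}/\theta$. □

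**Example 4.7.** We combine the familiar device of repeated squaring with one complementarity pair. Consider the problem in $2k+4$ variables

$$\begin{aligned}
\min\ z-b_k\quad\text{s.t.}\quad&a_0=t^2,\quad b_0=2t^2,\\
&a_i=a_{i-1}^2,\quad b_i=b_{i-1}^2\quad(i=1,\dots,k),\\
&a_k-z\le0,\quad0\le z\perp b_k-z\ge0.
\end{aligned}$$

The equations give $b_k=2^{2^k}a_k\ge0$. The feasible points are the solutions of the equations with $z=b_k$, so the origin is a global minimizer.

The system is calm. Indeed, near $0$ we can keep $t$ and restore the equations at cost $O(v)$. Then $z$ is within $O(v)$ of $b_k$ or of $0$. In the second case, the inequality gives $a_k=O(v)$, and hence $b_k=O(v)$. In both cases, $|z-b_k|=O(v)$.

On the other hand, the points that satisfy the equations with $t\ne0$ and $z=0$ have

$$P_\alpha=\big(\alpha-2^{2^k}\big)a_k.$$

Exactness thus requires $\alpha\ge2^{2^k}$, although the objective is linear and 1-Lipschitz. ◇

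## 5 Complexity of the Remaining CQs

We now go through the other conditions in (2). The second reduction in the next lemma is the known hardness argument for the matrix cube problem, see [4].

**Lemma 5.1.** *Generalized MFCQ and pseudonormality are coNP-complete. For pseudonormality, this is true even when $q=0$.*

*Proof.* By the proof of Lemma 3.2, a violation can be witnessed by a short abnormal multiplier $\lambda$. Since $A^T\lambda=0$, the function $\lambda^TF$ is a quadratic form. Whether it takes a positive value can be checked in polynomial time. So both conditions belong to coNP.

Given positive integers $a_1,\dots,a_k,c$, consider

$$cz-\sum_ia_iw_i\le0,\qquad0\le w_i\perp w_i-z\ge0.$$

Let $\lambda_0$ be the multiplier of the inequality and $(\beta_i,\beta_i')$ that of the $i$-th pair. The equation $A^T\lambda=0$ reads

$$\beta_i+\beta_i'=a_i\lambda_0,\qquad\sum_i\beta_i'=c\lambda_0.$$

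If $\lambda_0=0$, the sign conditions force $\lambda=0$. If $\lambda_0=1$, they say that $\beta'_i\in\{0,a_i\}$. Hence generalized MFCQ fails exactly when some subset of the $a_i$ sums to $c$, which is NP-hard to decide.

For pseudonormality, let $Q$ be the identity plus the Laplacian of a graph on $k$ vertices, and let $\kappa$ be an integer. Consider

$$\pm2tu_i-w_i\le0\quad(i=1,\dots,k),\qquad\sum_iw_i-u^TQ^{-1}u-\kappa t^2\le0.$$

Up to positive factors, the forms $\lambda^TF$ with $\lambda$ abnormal are

$$2t\,s^Tu-u^TQ^{-1}u-\kappa t^2,\qquad s\in[-1,1]^k.$$

Maximizing over $u$ gives $t^2(s^TQs-\kappa)$. The maximum of $s^TQs$ over the cube is $k$ plus four times the size of a maximum cut. So deciding failure of pseudonormality is NP-hard. □

**Lemma 5.2.** *Every property that is implied by quasinormality and implies MPEC-ACQ is $\forall\mathbb R$-hard, even when $q=0$.*

*Proof.* By (F4), it is $\exists\mathbb R$-hard to decide whether given quadratic forms $\varphi_1,\dots,\varphi_r$ are simultaneously positive at some $u$. For $z=(t,u,b)$, put

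$$\psi_0(z)=t^2,\qquad\psi_i(z)=\varphi_i(u)-t^2-b_i^2\quad(i=1,\dots,r),$$

and let $\beta(w)=w_0^2-\sum_{i=1}^rw_i^2$. Consider the following system in $x=(z,w)$:

$$h_i(x)=w_i-\psi_i(z)=0\quad(i=0,\dots,r),\qquad g(x)=\beta(w)-\sum_{i=0}^rh_i(x)\le0.$$

Its abnormal multipliers are the positive multiples of $(1,\dots,1)$.

Suppose that the forms are never simultaneously positive. For every $z$, some $i\ge1$ then satisfies $\psi_i(z)\le-t^2$, so $\beta(\psi(z))\le0$. If $x$ is near $0$ and all $h_i(x)$ are positive, then $\nabla\beta(0)=0$ gives

$$\beta(w)\le\beta(\psi(z))+\tfrac12\sum_ih_i(x).$$

Thus $g(x)<0$, and the system is quasinormal.

Otherwise, scale $u$ so that all $\varphi_i(u)\ge1$. There is then a point $\bar z$ with $\psi(\bar z)=(1,0,\dots,0)$. The quartic form $\beta\circ\psi$ is positive on an open cone containing $\bar z$, whereas it is nonpositive at all feasible points. Hence $(\bar z,0)$ lies in $\ker A$ but not in $T_X(0)$, and MPEC-ACQ fails. □

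**Lemma 5.3.** *MPEC-ACQ is $\forall\exists\mathbb R$-complete, even when $q=0$.*

*Proof.* The inclusion $T_X(0)\subseteq\{d\mid Ad\in\Lambda\}$ always holds. The reverse inclusion says that, for all $d$ with $Ad\in\Lambda$ and all $\delta>0$, there are $\tau\in(0,\delta)$ and $d'$ with $\|d'-d\|_\infty<\delta$ and $\tau d'\in X$. This proves membership.

For hardness, start from (F5). Introduce existential variables for copies of the $U_i$ and for the partial products in each monomial. All of them take values in $[0,1]$. The sentence becomes

$$\forall U\in[0,1]^r\ \exists W\in[0,1]^k:\quad W_i=U_i\ \ (i\le r),\quad R_l(W)=0\ \text{ for all }l,$$

with $\deg R_l\le2$. Let $K$ be the compact set of those $U$ for which such a $W$ exists. Consider the system

$$0\le u_i\le t,\quad w_i=tu_i\quad(i\le r),\qquad\sigma=t^2,\qquad0\le w_j\le\sigma\quad(j\le k),\qquad\hat R_l(\sigma,w)=0,$$

where $\hat R_l(\sigma,w)=\sigma^2R_l(w/\sigma)$ is a quadratic form. Its nonzero feasible points are $(t,u,\sigma,w)=(t,tU,t^2,t^2W)$, where $t>0$ and $W$ witnesses $U\in K$. Therefore

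$$T_X(0)=\{0\}\cup\{\tau(1,U,0,0)\mid\tau>0,\ U\in K\}.$$

The linearized cone is given by the same formula with $[0,1]^r$ in place of $K$. The two cones agree exactly when the sentence is true. □

**Theorem 5.4.** *For rational systems of degree at most two, the conditions in (2) have the following complexity. Each row implies the rows below it.*

| Condition | $q=0$ | $q$ arbitrary |
|---|---|---|
| MPEC-MFCQ | in P | in P |
| generalized MFCQ | in P | coNP-complete |
| pseudonormality | coNP-complete | coNP-complete |
| quasinormality | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |
| directional quasinormality | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |
| calmness | $\forall\mathbb R$-complete | $\forall\mathbb R^{\rm NP}$-complete |
| MPEC-ACQ | $\forall\exists\mathbb R$-complete | $\forall\exists\mathbb R$-complete |

*Proof.* The entries in P are instances of the ordinary MFCQ, which is checked by a rank computation and a linear program. The coNP entries are Lemma 5.1. For the $\forall\mathbb R$ entries, membership follows from Lemmas 3.2 and 3.3 and Theorem 3.5(a), and hardness follows from Lemma 5.2 and (2). The remaining entries are Theorem 4.4 and Lemma 5.3. □

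## 6 Final Remarks

For quadratic data and a fixed number of complementarity pairs, a condition of Fritz John type describes exactly when the penalty function is exact for all locally Lipschitz objectives. If the number of pairs is unrestricted, no CQ of this type covers all calm systems unless NP = coNP. By Theorem 4.2, the same limitation applies to every CQ that belongs to coNP on one-parameter systems, whatever its form. The completeness results themselves are unconditional, but the classes in Theorem 5.4 are not known to be distinct.
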